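# REDUCING HALLUCINATIONS PAST THE CONVEXITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fitting an exponential family under a cap $\alpha$ on its hallucination rate reduces to convex optimization when the family is *powerful*, meaning that dividing the rate by $e$ costs at most one nat of log-likelihood. We ask what happens when the price is $\lambda>1$ nats. For well-conditioned families in dimension $k$, the problem is NP-hard already at $\lambda=1+1/\mathrm{poly}(k)$. For the Gaussian location family with an arbitrary invalid set, it is solvable in time $\mathrm{poly}(k,1/\epsilon,1/\alpha)\,(D+2)^{O(D)}$, where
$$D=\frac{2\log(1/\alpha)}{\log\frac{\lambda}{\lambda-1}-\frac1\lambda}.$$
For every fixed $\lambda>1$, the exponent is optimal up to an absolute constant under the randomized Exponential Time Hypothesis (ETH). Crossing $\lambda=1$ therefore changes the dependence on $\alpha$ from polynomial to $(1/\alpha)^{\Theta(\log\log(1/\alpha))}$, while the dependence on dimension and accuracy stays polynomial.

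## 1 INTRODUCTION

A generative model trained only on valid examples may still produce invalid ones. Hanneke et al. (2018) formalized the repair of such a model as distribution learning with an oracle that recognizes invalid outputs. We study the version in *Reducing Hallucinations in Generative Models through Truncated Statistics*, cited below as [RH].

Let $\{p_\theta\}_{\theta\in\mathbb R^k}$ be an exponential family, $\mathcal L$ the average negative log-likelihood of the data, and $S$ the invalid set, accessed by membership queries. The problem is
$$\mathrm{OPT}=\min_\theta\ \mathcal L(\theta)\quad\text{s.t.}\quad p_\theta(S)\le\alpha. \tag{1}$$
An *$\epsilon$-solution* satisfies $\mathcal L(\theta)\le\mathrm{OPT}+\epsilon$ and $p_\theta(S)\le e^\epsilon\alpha$.

The approach of [RH] rests on the convexity of $\mathcal L+\lambda\log p_\theta(S)$ for $0\le\lambda\le1$. Weight one suffices for powerful families, and any family becomes powerful if it may abstain. A model that must always answer can need a larger weight, and then convexity is lost.

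**Central question.** *Does tractability end where convexity does? How does the complexity of (1) grow with the price $\lambda$ of validity?*

### 1.1 OUR RESULTS

Throughout, $\alpha\le1/3$, $\epsilon\le1$, $\ell=\log(1/\alpha)$, and
$$h(\theta)=\log\frac{p_\theta(S)}\alpha,\qquad F_\lambda=\mathcal L+\lambda\max(h,0).$$

**Definition 1** ($\lambda$-powerful instance). *An instance of (1) is $\lambda$-powerful if for every $\theta$ with $h(\theta)>0$ there is a feasible $\theta'$ with $\mathcal L(\theta')\le\mathcal L(\theta)+\lambda h(\theta)$.*

Such an instance has $\inf F_\lambda=\mathrm{OPT}$. The case $\lambda=1$ is equivalent to Definition 17 of [RH]. Under the covariance assumptions of that paper, the value one cannot be relaxed.

**Theorem 2** (Intractability for general families). *Fix an integer $b\ge1$. Finding a $k^{-O(b)}$-solution of $(1+k^{-b})$-powerful instances is NP-hard. This holds with $\alpha=1/4$, for efficiently samplable families whose sufficient statistic satisfies $\frac12I\preceq\mathrm{Cov}_{p_\theta}[T]\preceq5I$ for all $\theta$.*

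The proof is in Appendix D. The Gaussian family $\mathcal N(\theta,I_k)$, for which [RH] proves NP-hardness of unrestricted instances, behaves quite differently. It also covers any fixed generator steered by shifting its Gaussian input: take $S$ to be the inputs that give invalid outputs, and $\mathcal L$ the KL cost of the shift.

**Theorem 3** (Complexity past the threshold, informal). *For the Gaussian family and any measurable $S$, one can globally minimize $F_\lambda$ to within $\epsilon$, and find $\epsilon$-solutions of $\lambda$-powerful instances, in time*
$$\mathrm{poly}(k,1/\epsilon,1/\alpha)\cdot(D+2)^{O(D)}.$$
*Under randomized ETH, a factor $D^{\Omega(D)}$ is necessary, even for $\epsilon=1$. This holds for every fixed $\lambda>1$, and also when $\lambda$ decreases to one with $\lambda-1\ge\ell^{-o(1)}$. The constants in both exponents are absolute.*

The formal statements are Theorems 11 and 15. They give the following picture as $\alpha\to0$.

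| Price of validity | Dependence on $\alpha$ |
|---|---|
| $\lambda\le1+\ell^{-\Omega(1)}$ | polynomial |
| $\lambda$ nonincreasing, $\lambda\ge1+\ell^{-o(1)}$ | $D^{\Theta(D)}$, which is superpolynomial |
| fixed $\lambda\ge2$ | $(1/\alpha)^{\Theta(\lambda^2\log\log(1/\alpha))}$ |

We also obtain a guarantee that needs no power assumption.

**Corollary 4** (Arbitrary Gaussian instances). *Given $\Delta\ge\mathrm{OPT}-\min\mathcal L$, an $\epsilon$-solution can be found in time $\mathrm{poly}(k,1/\epsilon)\exp\big(\widetilde O((1+\Delta/\epsilon)^2\ell)\big)$.*

### 1.2 OUR TECHNIQUES

**The meaning of $D$.** Wherever $p_\theta(S)\ge\alpha$, the Hessian of $\mathcal L+\lambda h$ has at most $D$ nonpositive eigenvalues. The corresponding directions move with $\theta$ and can span the whole space, so we cannot simply search a subspace that contains them.

**The optimum is an average of short vectors.** A minimizer satisfies $\theta^*=-s^*\nabla h(\theta^*)$ for some $s^*\le\lambda$. We write $\nabla h(\theta)=\mathbb E_{\nu_\theta}[u]$, where the vector field $u$ does not depend on $\theta$ and its second moment is bounded independently of $k$. A small sample from $\nu_{\theta^*}$ would therefore locate $\theta^*$.

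**Algorithmic overview.** We sample from $\nu_c$ at a current guess $c$ and treat the sample as if it came from $\nu_{\theta^*}$. Each round uses four times as many points. A convex proximal step makes the relative entropy per point four times smaller. For a suitable noise level, each halving of the error thus costs $O(D+1)$ nats of success probability. Close to $\theta^*$ the non-convex directions barely move, and we finish by polynomial optimization in $O(D)$ variables.

### 1.3 RELATED WORK

**Validity constraints.** Hanneke et al. (2018) give an exponential query lower bound for proper learning and a query-efficient improper learner. Rittler and Chaudhuri (2024) reduce the query cost under realizability or VC assumptions. The closest work is [RH], which builds on the convexity of truncated likelihoods (Daskalakis et al., 2018; Lee et al., 2023). We know of no earlier global guarantee for arbitrary $S$ and $\lambda>1$ that is polynomial in both $k$ and $1/\epsilon$.

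The bounds of [RH] are polylogarithmic in $1/\alpha$ and count calls to a truncated sampler. We count membership queries. Each such call can be simulated with $\widetilde O(1/\alpha)$ queries, so our lower bounds apply to both models.

**Few relevant directions.** Vavasis (1992) approximates quadratic programs with few negative eigenvalues, where the negative subspace is fixed. Diakonikolas et al. (2024) use queries to a smoothed function to find a fixed subspace for agnostic learning, in time $\mathrm{poly}(k)2^{\mathrm{poly}(1/\delta)}$ at accuracy $\delta$. Our problem requires resolving probabilities of size $\delta\le\alpha$. Vence-Nogueira (2026) studies the query cost of sampling a reweighted Gaussian, whereas we must output a Gaussian translate.

**Borrowed tools.** The field $u$ is Föllmer's drift, and its energy bound is classical (see Lehec, 2013). Eldan (2018) uses such drifts to analyze mean-field approximations. Approximation by short averages is Maurey's empirical method. The vertex grouping in Appendix C follows Lokshtanov et al. (2011), and Appendix D uses the standard quartic form of the Motzkin–Straus theorem.

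## 2 PRELIMINARIES

Except in Appendix D, $p_\theta=\mathcal N(\theta,I_k)$. We translate the data mean to zero and drop a constant, so $\mathcal L(\theta)=\|\theta\|^2/2$. The letter $Z$ denotes a standard Gaussian vector. Upper bounds count real arithmetic operations, Gaussian draws and queries. Lower bounds concern finite-precision algorithms on explicitly described sets.

For $\lambda>1$ put
$$\beta=1-\tfrac1\lambda,\qquad\varphi(v)=v-1-\log v,\qquad\kappa(\lambda)=\varphi(\beta),\qquad D=\frac{2\ell}{\kappa},\qquad K=\frac{2\lambda\ell}\beta\ge8 .$$
From $\kappa=\sum_{j\ge2}\lambda^{-j}/j=\int_{\lambda-1}^\infty\frac{dx}{x(1+x)^2}$ we get, for $t\ge1$,
$$\frac1{2\lambda^2}\le\kappa\le\frac1{2\lambda^2\beta},\qquad\lambda\kappa\le\log\frac1\beta\le\kappa+1,\qquad\kappa\big(1+t(\lambda-1)\big)\ge\frac{\kappa(\lambda)}{t^2}. \tag{2}$$
These inequalities imply
$$K^{-1}\le D\le4\lambda^2\ell\le K^2,\qquad K\le D/\beta^2,\qquad\alpha^{-\lambda}\le K^D\le(e^2D)^D\alpha^{-4}. \tag{3}$$
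A quantity is *moderate* if it is at most $(kK^{D+1}/\epsilon)^{O(1)}$, and *inverse moderate* if its reciprocal is moderate.

### 2.1 TRUNCATED GAUSSIANS

Let $p_\theta^S$ be $p_\theta$ conditioned on $S$, and let $C_\theta$ be its covariance. Differentiation gives
$$\nabla h(\theta)=\mathbb E_{p_\theta^S}[X]-\theta,\qquad\nabla^2h(\theta)=C_\theta-I .$$

**Fact 5** (Entropy bound). *If $v_1,\dots,v_k$ are the eigenvalues of $C_\theta$, then*
$$\|\nabla h(\theta)\|^2+\sum_i\varphi(v_i)\le2\log(1/p_\theta(S)).$$

*Proof.* The right side is $2\,\mathrm{KL}(p_\theta^S\|p_\theta)$. Replacing $p_\theta^S$ by the Gaussian with the same mean and covariance can only increase its entropy, and turns this expression into the left side. ∎

## 3 PAST THE THRESHOLD: A NON-CONVEX OPTIMIZATION PROBLEM

We have $\nabla^2(\mathcal L+\lambda h)=\lambda(C_\theta-\beta I)$. By Fact 5, this matrix has at most $D$ nonpositive eigenvalues when $h(\theta)\ge0$.

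**Example 6.** Let $\lambda=2$, $k=1/\alpha\to\infty$ and $S=[-t,t]^k$ with $p_0(S)=1/2$, so that $t^2\sim2\ell$. At $\theta=te_i$, the invalid mass tends to $1/4$, and the truncated variance along $e_i$ tends to $1-2/\pi<\beta$. Every coordinate is thus a direction of negative curvature somewhere within distance $O(\sqrt\ell)$ of the origin.

Write $F=F_\lambda$ and fix a global minimizer $\theta^*$. Until Section 5.3, and in Appendices A and B, assume that
$$F(0)>F(\theta^*)+\epsilon. \tag{4}$$
Let $B$ be the ball of radius $\sqrt{2\lambda\ell}+1$ about the origin.

**Lemma 7** (Search region and multiplier). *On $B$ we have $p_\theta(S)\ge\alpha^{8\lambda}$ and $\|\nabla h\|\le4\sqrt{\lambda\ell}$, and $F$ is $K^2$-Lipschitz. Moreover $\|\theta^*\|^2\le2\lambda\ell$, $h(\theta^*)\ge0$, and for some $s^*\in[\epsilon/K^3,\lambda]$,*
$$\theta^*=-s^*\nabla h(\theta^*),\qquad F\ge\mathcal L+s^*h\ \text{ everywhere, with equality at }\theta^*.$$

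*Proof.* By (4), $h(0)>0$. By Fact 5, $\sqrt{2\log(1/p_\theta(S))}$ is 1-Lipschitz in $\theta$, so it is at most $4\sqrt{\lambda\ell}$ on $B$. This gives the first three claims. Also $\|\theta^*\|^2/2\le F(0)\le\lambda\ell$.

Since $F=\max(\mathcal L,\mathcal L+\lambda h)$, a convex combination of the active gradients vanishes at $\theta^*$. If $h(\theta^*)<0$ then $\theta^*=0$, contradicting (4). Otherwise we obtain $s^*\in[0,\lambda]$, with $s^*=\lambda$ if $h(\theta^*)>0$, and the display follows. Finally, (4) and Fact 5 give $\epsilon/K^2\le\|\theta^*\|\le s^*\sqrt{2\ell}$. ∎

By (3), rejection sampling from $p_\theta^S$ takes moderate expected time on $B$. By Chebyshev's inequality, we can estimate $h$, $\nabla h$ and $C_\theta$ there in moderate time, with any inverse moderate error and failure probability.

## 4 MOMENT AND ENTROPY BOUNDS FOR THE DRIFT

For a noise level $\tau\in(0,1)$ define
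$$\pi(y)=\mathbb P[y+\sqrt\tau Z\in S],\qquad u(y)=\nabla\log\pi(y)=\tau^{-1/2}\,\mathbb E[Z\mid y+\sqrt\tau Z\in S],$$
$$\nu_\theta(dy)=\frac{\pi(y)}{p_\theta(S)}\,\mathcal N(\theta,(1-\tau)I)(dy),\qquad a(\tau)=\frac\lambda{1-\tau}-1 .$$
We can differentiate $p_\theta(S)=\mathbb E\,\pi(\theta+\sqrt{1-\tau}Z)$ through $\pi$ or through the Gaussian density. The two ways give
$$\nabla h(\theta)=\mathbb E_{\nu_\theta}[u(Y)]=\frac{\mathbb E_{\nu_\theta}[Y]-\theta}{1-\tau}. \tag{5}$$
Let $J(\tau)=\mathbb E_{\nu_{\theta^*}}\|u\|^2$. Call $\tau$ *good* if $J(\tau)\le2D/(\lambda a(\tau))$.

**Lemma 8** (Good noise levels). *The good values of $\tau$ have Lebesgue measure at least $\beta/4$.*

*Proof.* Let $E(\tau)=\mathbb E\,(\pi\log\pi)(\theta^*+\sqrt{1-\tau}Z)$ and $p=p_{\theta^*}(S)\ge\alpha$. Since $\partial_\tau\pi=\frac12\Delta\pi$,
$$E'(\tau)=-\tfrac12\,\mathbb E\big[\|\nabla\pi\|^2/\pi\big]=-\tfrac12\,pJ(\tau).$$
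As $E\le0$ and $E(1)=p\log p$, we obtain $\int_0^1J\le2\ell$.

The weight $w=1/(\lambda a)$ satisfies
$$\int_0^1w\,d\tau=\int_0^1\frac{t\,dt}{\lambda(\lambda-t)}=\kappa,\qquad w\le\frac1{\lambda^2\beta}.$$
The bad values carry weight at most $2\ell/(2D)=\kappa/2$. The good values therefore have measure at least $\lambda^2\beta\kappa/2\ge\beta/4$. ∎

**Lemma 9** (Loss controls relative entropy). *For $z\in\mathbb R^k$ let $G_z(\theta)=F(\theta)+a\|\theta-z\|^2$. For every $c$,*
$$s^*\,\mathrm{KL}(\nu_{\theta^*}\|\nu_c)\le G_z(c)-G_z(\theta^*)+2a\|z-\theta^*\|^2 .$$

*Proof.* The factor $\pi$ cancels in the likelihood ratio, so (5) gives
$$\mathrm{KL}(\nu_{\theta^*}\|\nu_c)=A+\frac{\|c-\theta^*\|^2}{2(1-\tau)},\qquad A=h(c)-h(\theta^*)-\langle\nabla h(\theta^*),c-\theta^*\rangle .$$
Lemma 7 gives $F(c)-F(\theta^*)\ge\frac12\|c-\theta^*\|^2+s^*A$. Since $s^*\le\lambda$,
$$s^*\,\mathrm{KL}(\nu_{\theta^*}\|\nu_c)\le F(c)-F(\theta^*)+\tfrac a2\|c-\theta^*\|^2 .$$
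Now use $\frac12\|c-\theta^*\|^2\le\|c-z\|^2+\|z-\theta^*\|^2$. ∎

The function $G_z$ is convex, which gives the following subroutine (Appendix A).

**Lemma 10** (Proximal step). *For $z\in B$ and moderate $a$ and $1/\eta$, a procedure $\mathrm{Prox}(z)$ returns in moderate expected time a random $c\in B$ with $\mathbb E\,G_z(c)\le\min_BG_z+\eta$.*

## 5 LEARNING WITHOUT CONVEXITY

**Theorem 11** (Global optimization). *Let $\lambda>1$ and let $S\subseteq\mathbb R^k$ be measurable. With membership queries to $S$, one can compute in time $\mathrm{poly}(k,1/\epsilon,1/\alpha)(D+2)^{O(D)}$ a point $\hat\theta$ that satisfies $F_\lambda(\hat\theta)\le\min F_\lambda+\epsilon$ with probability at least $0.99$. If the instance is $\lambda$-powerful, an $\epsilon$-solution can be computed with the same bounds.*

**Roadmap of the proof.** Section 5.1 lands near $\theta^*$ with inverse moderate probability. Section 5.2 turns such a point into an $\epsilon$-minimizer. Section 5.3 repeats the two steps and keeps the best output.

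---

**Algorithm 1** Localization to radius $r$

1. Set $N=\lceil\log_4(8K^2/r^2)\rceil$, $\eta=\epsilon4^{-N}/K^3$ and $z_0=0$.
2. Draw $\tau$ uniformly from $[\beta/16,1-\beta/16]$ and $s$ uniformly from $[0,\lambda]$.
3. Set $a=a(\tau)$, $V=4D/(\lambda a)$ and $M=\lceil2k/(\tau\alpha V)\rceil$.
4. For $j=1,\dots,N$:
   - Set $c_j=\mathrm{Prox}(z_{j-1})$ and draw $4^j$ independent points $Y\sim\nu_{c_j}$.
   - For each $Y$, let $\hat u$ be the average of $M$ independent copies of $Z/\sqrt\tau$ conditioned on $Y+\sqrt\tau Z\in S$.
   - Let $z_j$ be the projection onto $B$ of $-s$ times the average of the vectors $\hat u$.
5. Return $z_N$.

---

### 5.1 LOCALIZING THE GLOBAL MINIMUM

**Proposition 12.** *Let $r=K^{-C}$ for a constant $C\ge1$. Algorithm 1 takes moderate expected time, and $\|z_N-\theta^*\|\le r$ with inverse moderate probability.*

*Proof.* To sample $\nu_c$, draw $Y\sim\mathcal N(c,(1-\tau)I)$ and accept if $Y+\sqrt\tau Z\in S$. This takes $1/p_c(S)$ trials in expectation. Computing $\hat u$ takes $M\,\mathbb E_{\nu_c}[1/\pi]=M/p_c(S)$ trials. These quantities and $4^N$ are moderate.

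With inverse moderate probability, $\tau$ is good and $s\in[(1-2^{-N})s^*,s^*]$. Fix such $\tau$ and $s$. Let $P$ be the law of the rest of the run. Let $P^*$ be the law of the same run when every $Y$ is instead drawn from $\nu_{\theta^*}$.

Under $P^*$ the vectors $\hat u$ are i.i.d. with mean $\nabla h(\theta^*)$, by (5). Each inner $Z$ is a Gaussian conditioned on an event of probability $p_{\theta^*}(S)\ge\alpha$, so
$$\mathbb E^*\|\hat u\|^2\le J(\tau)+\frac{k}{M\tau\alpha}\le V .$$
Splitting the error into variance and squared bias gives
$$\mathbb E^*\|z_j-\theta^*\|^2\le s^24^{-j}\,\mathrm{tr\,Cov}^*(\hat u)+(s-s^*)^2\|\mathbb E^*\hat u\|^2\le s^{*2}V4^{-j}. \tag{6}$$
The final bound also holds for $j=0$, because $\theta^*=-s^*\mathbb E^*\hat u$. Since $\lambda^2V\le4D/\beta\le4K^2$, the event $\mathcal E=\{\|z_N-\theta^*\|\le r\}$ has $P^*(\mathcal E)\ge1/2$.

The two processes differ only in the conditional laws of the points $Y$. The chain rule, Lemmas 9 and 10, and (6) give
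$$\mathrm{KL}(P^*\|P)=\sum_{j=1}^N4^j\,\mathbb E^*\,\mathrm{KL}(\nu_{\theta^*}\|\nu_{c_j})\le\sum_{j=1}^N\Big(8as^*V+\frac{4^j\eta}{s^*}\Big)\le N(32D+1).$$
By data processing, $\mathrm{KL}(P^*\|P)\ge P^*(\mathcal E)\log(1/P(\mathcal E))-\log2$. Therefore
$$P(\mathcal E)\ge\tfrac14e^{-2N(32D+1)}=K^{-O(D+1)}.\qquad∎$$

### 5.2 FROM A NEARBY POINT TO AN ACCURATE MINIMUM

Running Algorithm 1 down to accuracy $\epsilon$ would give a bound of order $\epsilon^{-O(D)}$. The next result, proved in Appendix B, avoids this.

**Proposition 13.** *There is an absolute constant $C$ with the following property. Given $c$ with $\|c-\theta^*\|\le K^{-C}$, a procedure running in moderate time returns, with inverse moderate probability, a point $\theta$ with $F(\theta)\le F(\theta^*)+\epsilon$.*

### 5.3 PROOFS OF THEOREM 11 AND COROLLARY 4

**Observation 14.** *If $\lambda\le1+\ell^{-b}$ for a constant $b>0$, then $\kappa=\Omega_b(\log(\ell+1))$, and so $(D+2)^D\le\alpha^{-O_b(1)}$.*

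*Proof of Theorem 11.* Since $h\le\ell$, raising $\lambda$ to $1+\epsilon/\ell$ changes $F$ by at most $\epsilon$. By Observation 14 we may thus assume $\lambda\ge1+\epsilon/\ell$. By (3), every moderate quantity is then within the claimed time bound.

A *trial* runs Algorithm 1 and then Proposition 13. Under (4), it succeeds with inverse moderate probability. By Markov's inequality, this remains true if we abort it after a suitable moderate time. Run moderately many such trials, and add $0$ to the list of outputs. Whether or not (4) holds, the list contains an $\epsilon$-minimizer with probability at least $0.999$.

The map $p\mapsto\max(\log(p/\alpha),0)$ is $(1/\alpha)$-Lipschitz. We can therefore estimate $F$ to within $\epsilon$ at all listed points in moderate time, with probability at least $0.999$. Return the best one and rescale $\epsilon$.

For a $\lambda$-powerful instance we may assume $\lambda\ge1+1/\ell$, again by Observation 14. Minimize $F_{2\lambda-1}$ to within $\epsilon/\ell$. By (2), this multiplies $D$ by at most four. Since $F_\lambda\ge\mathrm{OPT}$,
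$$\mathrm{OPT}+(\lambda-1)\max(h(\hat\theta),0)\le F_{2\lambda-1}(\hat\theta)\le\mathrm{OPT}+\epsilon/\ell .$$
Hence $\hat\theta$ is an $\epsilon$-solution. ∎

*Proof of Corollary 4.* Take $\lambda=1+\Delta/\epsilon$. Then $F_\lambda(\hat\theta)\le\mathrm{OPT}+\epsilon\le\lambda\epsilon$, which bounds both $\mathcal L(\hat\theta)$ and $h(\hat\theta)$ as required. By (3), $D\le4\lambda^2\ell$. ∎

## A THE PROXIMAL STEP: PROOF OF LEMMA 10

Symbols introduced in an appendix are local to it.

Write $G_z=\max(g_0,g_1)$, where $g_b=\mathcal L+b\lambda h+a\|\cdot-z\|^2$. Both functions are convex, since $\nabla^2h\succeq-I$ and $a\ge\lambda-1$.

Run projected stochastic gradient descent on $B$. At an iterate $\theta$, estimate $h(\theta)$, and let $b\in\{0,1\}$ indicate whether the estimate is positive. As $|h|\le8\lambda\ell$ on $B$, a moderate sample ensures $\mathbb E\,g_b(\theta)\ge G_z(\theta)-\eta/2$. Draw an independent $X\sim p_\theta^S$ and use the direction
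$$v=\theta+b\lambda(X-\theta)+2a(\theta-z).$$
Given $b$, its mean is $\nabla g_b(\theta)$. So for every $\theta'\in B$,
$$\mathbb E\langle v,\theta-\theta'\rangle\ge G_z(\theta)-G_z(\theta')-\eta/2 .$$
Also $\mathbb E\|v\|^2\le\sigma^2$ for a moderate $\sigma$.

Take $n$ steps of size $\mathrm{diam}(B)/(\sigma\sqrt n)$. Telescoping the squared distances to a minimizer shows that the average iterate has expected suboptimality at most $\mathrm{diam}(B)\sigma/\sqrt n+\eta/2$. A moderate $n$ suffices. ∎

## B LOCAL REFINEMENT: PROOF OF PROPOSITION 13

Put $r=K^{-C}$, and let $\eta\le r$ be a sufficiently small inverse moderate number. Draw $s$ uniformly from $[0,\lambda]$ and compute a symmetric estimate $\hat C$ of $C_c$. With inverse moderate probability, $|s-s^*|\le\eta$ and $\|\hat C-C_c\|\le\eta$. Assume this. By Lemma 7, $p_c(S)\ge e^{-2\ell}$.

**Step 1: $h$ is holomorphic near $c$.** For $\zeta\in\mathbb C^k$, with the bilinear dot product, extend $p_\theta(S)$ by
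$$p_{c+\zeta}(S)=p_c(S)\,e^{-\zeta\cdot\zeta/2}\,\mathbb E[e^{\zeta\cdot Z}\mid c+Z\in S].$$
For $q\ge2$ we have $\|\zeta\cdot Z\|_{L^q}\le\sqrt q\,\|\zeta\|$. If $\|\zeta\|\le1/(30\sqrt\ell)$, Hölder's inequality with exponent $2\ell$ gives
$$\mathbb E\big[|e^{\zeta\cdot Z}-1|\ \big|\ c+Z\in S\big]\le e\sum_{j\ge1}\frac{(\sqrt{2\ell j}\,\|\zeta\|)^j}{j!}\le e\sum_{j\ge1}\big(e\sqrt{2\ell}\,\|\zeta\|\big)^j<\frac12 .$$
So $h(c+\zeta)-h(c)$ is holomorphic and bounded by $1$ on this ball. By Cauchy's estimates, its first three derivatives have operator norm $O(\ell^{3/2})$ on the ball of half the radius.

**Step 2: the non-convex subspace.** Let $W$ be spanned by the eigenvectors of $\hat C$ with eigenvalue at most $1-1/(2\lambda-1)$, and let $d=\dim W$. For small $\eta$, at least $d$ eigenvalues of $C_c$ are at most $1-1/(3\lambda-2)$. Fact 5 and (2) give $d\kappa/9\le4\ell$, that is, $d\le18D$.

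Let $\Pi$ be the projection onto $W^\perp$, and let $H$ be the restriction of $I+s(\hat C-I)$ to $W^\perp$. Then $H\succeq\frac{\lambda-1}{2\lambda-1}I\succeq\frac\beta2I$.

**Step 3: eliminating $W^\perp$.** Put $g(\theta)=\theta+s\nabla h(\theta)$, so that $\|g(\theta^*)\|\le\eta\sqrt{2\ell}$. For $w$ and $y$ in the complexifications of $W$ and $W^\perp$, define
$$\Psi_w(y)=y-H^{-1}\Pi g(c+w+y).$$
Let $\rho=K^{-C_1}$ for a large absolute constant $C_1$. For $\|w\|,\|y\|\le\rho$, Step 1 bounds the derivative of $\Psi_w$ by $\frac{2\lambda}\beta(\eta+O(\ell^{3/2})\rho)\le\frac12$. It also gives $\|\Psi_w(0)\|\le K^{O(1)}(\|w\|+r)$.

Identify $W$ isometrically with $\mathbb R^d$. Take $C$ so large that $\|w\|\le\rho$ and $\|\Psi_w(0)\|\le\rho/4$ on the polydisc $\max_i|w_i|\le10r$. There $\Psi_w$ is a contraction of $\{\|y\|\le\rho\}$. Its fixed point $y(w)$ is a uniform limit of holomorphic iterates. It is therefore holomorphic, and it is real for real $w$. Put $\theta(w)=c+w+y(w)$.

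Write $\theta^*=c+w^*+y^*$. Then $w^*\in Q=[-r,r]^d$, and
$$\|y(w^*)-y^*\|\le2\|\Psi_{w^*}(y^*)-y^*\|\le K^{O(1)}\eta .$$
Hence $\min_QF(\theta(w))\le F(\theta^*)+\epsilon/2$.

For $w\in Q$, iterating $\Psi_w$ with estimated gradients computes $\theta(w)$ to any inverse moderate accuracy in moderate time. The errors sum geometrically, and all points visited lie in $B$.

**Step 4: polynomial optimization.** The functions $f_b(w)=(\mathcal L+b\lambda h)(\theta(w))$, for $b=0,1$, extend holomorphically to the polydisc and are bounded there by $K^{O(1)}$. Restricting to complex lines through $0$ shows that their Taylor polynomials of degree $m$ have error at most $K^{O(1)}10^{-m}$ on $Q$.

Estimate each $f_b$ to within $\eta$ on the tensor Chebyshev grid with $(m+1)^d$ nodes, and let $P_b$ be the interpolant. The Lebesgue constant of this grid is at most $(m+1)^d\le d!\,e^{m+1}$, so
$$\sup_Q|P_b-f_b|\le d!\,e^{m+1}\big(K^{O(1)}10^{-m}+\eta\big).$$
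Choose $m=O((D+1)\log K+\log(1/\epsilon))$, and then $\eta$, to make this at most $\epsilon/10$. The grid has moderate size.

Feasibility of $n$ polynomial inequalities of degree at most $q\ge2$ in $d$ real variables is decidable with $(nq)^{O(d)}$ operations (Renegar, 1992). Here this cost is moderate. Bisect first on the value of $\max(P_0,P_1)$ and then on the coordinates. This locates an $(\epsilon/10)$-minimizer over $Q$ to any inverse moderate distance.

By Cauchy's estimates, $F(\theta(w))=\max(f_0,f_1)$ has a moderate Lipschitz constant on $Q$. Computing $\theta(w)$ at the point found therefore gives an $\epsilon$-minimizer of $F$. If $d=0$, Step 3 already does so. ∎

## C THE MATCHING LOWER BOUND

Randomized ETH implies that, for some $\delta>0$, 3-colorability of $n$-vertex graphs has no bounded-error algorithm with running time $O(2^{\delta n})$ (Impagliazzo et al., 2001).

**Theorem 15.** *Under randomized ETH there is an absolute $c_0>0$ with the following property. Let $\lambda(\ell)>1$ be a nonincreasing rational sequence, computable in time $\mathrm{poly}(\ell)$, with $\lambda(\ell)-1\ge\ell^{-o(1)}$. No algorithm with running time $\mathrm{poly}(k,1/\alpha)D^{c_0D}$ finds, with probability $2/3$ on every $\lambda(\ell)$-powerful Gaussian instance with $\alpha=e^{-\ell}$, a point $\theta$ with $p_\theta(S)\le e\alpha$.*

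We build $S$ from three kinds of pieces. Small cubes force each block of coordinates of $\theta$ to be long. Halfspaces force the directions of the blocks to encode a coloring. A central ball makes the instance $\lambda$-powerful.

Asymptotics are as $\ell\to\infty$. Here $\lambda=O(1)$, $\beta=\ell^{-o(1)}$ and $\kappa=o(\log\ell)$, so $D=\ell^{1+o(1)}$. Set
$$m=\lfloor\sqrt D/3\rfloor,\qquad k=m^2,\qquad t=\lfloor m\log\ell/50\rfloor,\qquad\gamma=\ell^{-1/40},\qquad\eta=\ell^{-2}.$$
Split $x\in\mathbb R^k$ into blocks $x_1,\dots,x_m\in\mathbb R^m$. Take a graph on $mt$ vertices and split them into $m$ groups of size $t$.

### C.1 THE INVALID SET

**The ball.** Let $\lambda'=(1+\lambda)/2$, $v=1-1/\lambda'$ and $S_0=\{\|x\|^2\le vk\}$. Write $h_0(r)=\log(p_\theta(S_0)/\alpha)$ for $\|\theta\|=r$. Averaging over directions gives
$$p_\theta(S_0)=e^{-r^2/2}\,\mathbb E\big[\mathbf 1_{S_0}(Z)\,A(r\|Z\|)\big],\qquad A(x)=\sum_{j\ge0}\frac{x^{2j}}{2^jj!\,k(k+2)\cdots(k+2j-2)} .$$
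Term by term, $0\le A'(x)\le xA(x)/k$ for $x\ge0$. Hence
$$-r\le h_0'(r)\le-r/\lambda' . \tag{7}$$
Multiplying the volume of $S_0$ by the least density on it gives $p_0(S_0)\ge e^{-k\varphi(v)/2}/O(\sqrt k)$. By (2), $k\varphi(v)/2\le2k\kappa\le4\ell/9$. So $h_0(0)\in[\ell/2,\ell]$.

By (7), the zero $R$ of $h_0$ satisfies $\ell\le R^2\le2\lambda\ell$. Define $\rho>0$ by $\rho^2=\lfloor R^2/m\rfloor=\ell^{1/2+o(1)}$.

**The cubes.** Let $Q_i=\{x:\|x_i\|_\infty\le\xi\}$, where $(2\xi/\sqrt{2\pi})^m$ is within a factor two of $\alpha\exp(\rho^2/2-\ell^{1/4})$. Then $\xi=\exp(-\ell^{1/2+o(1)})$. For $\|\theta_i\|\le2\rho$ the density of block $i$ is almost constant on the cube, so
$$p_\theta(Q_i)=\Theta(\alpha)\exp\Big(\tfrac12(\rho^2-\|\theta_i\|^2)-\ell^{1/4}\Big). \tag{8}$$

**The halfspaces.** Construct from a grid a $\gamma$-net of the unit sphere of $\mathbb R^m$, of size $\exp(\ell^{1/2+o(1)})$. A maximal $10\gamma$-separated subset is an $11\gamma$-net, so it has at least $(\Omega(1/\gamma))^{m-1}\ge3^t$ points. Assign distinct points $b_\sigma$ of this subset to the colorings $\sigma\in\{1,2,3\}^t$. Label each net point by the coloring of its nearest $b_\sigma$.

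Consider groups $i<j$ and net points $q,q'$. If their labels fail to color the subgraph induced on these two groups properly, include the halfspace
$$H=\big\{x:\langle q,x_i\rangle+\langle q',x_j\rangle\ge2\rho(1-2\gamma^2)+2\sqrt\ell\big\}.$$
With $\mu=\langle q,\theta_i\rangle+\langle q',\theta_j\rangle$ and $\bar\Phi$ the standard normal tail,
$$p_\theta(H)=\bar\Phi\Big(\sqrt{2\ell}+\frac{2\rho(1-2\gamma^2)-\mu}{\sqrt2}\Big). \tag{9}$$
Let $S$ be the union of $S_0$, the cubes, and these $\exp(\ell^{1/2+o(1)})$ halfspaces.

### C.2 A NEARLY FEASIBLE POINT ENCODES A COLORING

Suppose $p_\theta(S)\le e\alpha$. By (8), every block has $\|\theta_i\|^2\ge\rho^2-3\ell^{1/4}$, and hence $\|\theta_i\|\ge\rho(1-\gamma^2/2)$. The net point $q_i$ nearest to $\theta_i/\|\theta_i\|$ then satisfies $\langle q_i,\theta_i\rangle\ge\rho(1-\gamma^2)$.

If the labels of $q_i$ and $q_j$ conflicted, (9) and $\rho\gamma^2\to\infty$ would give $p_\theta(S)\ge\bar\Phi(\sqrt{2\ell}-2)>e\alpha$. So the labels form a proper coloring.

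### C.3 A COLORABLE GRAPH GIVES A $\lambda$-POWERFUL INSTANCE

Let $(\sigma_1,\dots,\sigma_m)$ be a proper coloring. Put $R_1^2=R^2+4\lambda\eta$ and $\bar\theta_i=R_1b_{\sigma_i}/\sqrt m$. Then $\|\bar\theta_i\|^2\in[\rho^2,\rho^2+2]$.

In each included halfspace, at least one of $q,q'$ has a label different from the coloring of its group. That point is at distance at least $5\gamma$ from the corresponding $b_\sigma$. Thus
$$\mu\le\sqrt{\rho^2+2}\,(2-12\gamma^2)\le2\rho(1-2\gamma^2)-\rho\gamma^2 .$$
By (9), each halfspace has mass at most $\alpha e^{-\sqrt\ell\rho\gamma^2}=\alpha\exp(-\ell^{0.7+o(1)})$. Together with (8), this gives $p_{\bar\theta}(S\setminus S_0)\le\eta\alpha$. By (7), $p_{\bar\theta}(S_0)\le e^{-2\eta}\alpha$. So $\bar\theta$ is feasible.

It remains to show that a global minimizer $\theta$ of $F_\lambda$ is feasible, since it then serves as $\theta'$ in Definition 1. Suppose instead that $h(\theta)>0$. We have $F_\lambda(\theta)\le R_1^2/2$, so $r=\|\theta\|\le R_1$.

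Let $\psi(r)=r^2/2+\lambda h_0(r)$. By (7), $-\lambda r\le\psi'(r)\le-\beta r/2$. Hence $\psi(R_1)\ge R^2/2-2\lambda^2\eta$, and
$$\lambda\big(h(\theta)-h_0(r)\big)+\tfrac\beta4(R_1^2-r^2)\le F_\lambda(\theta)-\psi(R_1)\le4\lambda^2\eta .$$
Both terms on the left are nonnegative. It follows that $r^2\ge\ell-o(1)$ and that $\omega=p_\theta(S\setminus S_0)/p_\theta(S)\le4\lambda\eta$.

Now $\nabla h=(1-\omega)\nabla\log p_\theta(S_0)+\omega\nabla\log p_\theta(S\setminus S_0)$. Apply Fact 5 to $S\setminus S_0$, whose mass is at least $\omega\alpha$. The radial derivative of $F_\lambda$ at $\theta$ is then at most
$$-\beta r/2+\lambda\omega r+\lambda\omega\sqrt{2\ell+2\log(1/\omega)}<0 .$$
This contradicts minimality.

### C.4 THE REDUCTION

Given an $n$-vertex graph, take the least $\ell$ with $mt\ge n$, and pad with isolated vertices. We have $mt=\Theta(D\log D)$ and $D(\ell+1)\le2D(\ell)$. So $D\log D\le C'n$ for large $n$, with $C'$ absolute.

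Also $\ell=D\kappa/2=o(n)$. Building $S$, answering a query, and all factors $\mathrm{poly}(k,1/\alpha)$ therefore cost $2^{o(n)}$. The net and $\xi$ can be taken rational, and rounding the halfspace thresholds to integers does not affect the argument.

We need not compute $R$. Try each integer $\rho^2$ between $\lfloor\ell/m\rfloor$ and $2\lambda\ell/m$, and run the supposed algorithm with a time limit. Decode its output as in C.2, and accept if the result is a proper coloring.

An uncolorable graph is never accepted. By C.2 and C.3, a colorable graph is accepted with probability at least $2/3$. The running time is $e^{c_0C'n+o(n)}$, which contradicts randomized ETH for small $c_0$. ∎

## D NP-HARDNESS FOR GENERAL FAMILIES: PROOF OF THEOREM 2

Computing the independence number $\iota$ of a cubic graph $([k],E)$ is NP-hard (Garey and Johnson, 1979). By Motzkin and Straus (1965),
$$\min_{\|\theta\|=1}Q(\theta)=1/\iota,\qquad Q(\theta)=\sum_i\theta_i^4+2\sum_{ij\in E}\theta_i^2\theta_j^2 .$$

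**The family.** Put $\lambda=1+k^{-b}$, $\zeta=k^{-b-2}$ and $\epsilon=\zeta^6$. Let $U=\pm e_i\pm e_j$ for a uniform edge $ij$ and independent uniform signs.

The sample space is $\mathbb R^k\times\{0,1\}$, with $T(x,y)=x$ and $S=\{y=1\}$. The carrier measure is $\mathcal N(0,I)$ on $\{y=0\}$ and the law of $\zeta U$ on $S$. The data is the valid point $(0,0)$. Writing $r=\|\theta\|$ and $M(\theta)=\mathbb E_{ij}[\cosh(\zeta\theta_i)\cosh(\zeta\theta_j)]$, we have
$$\mathcal L(\theta)=\log(e^{r^2/2}+M),\qquad p_\theta(S)=\frac M{e^{r^2/2}+M}.$$
Along any ray, $0\le\partial_r\log M\le\zeta^2r$. So $p_\theta(S)$ decreases strictly from $1/2$, and is at most $e^{-r^2/4}$.

Under $p_\theta$, the statistic $T$ is a mixture of $\mathcal N(\theta,I)$ and an explicit law on $6k$ points of the unit ball, the latter with weight $p_\theta(S)$. The law of total covariance gives
$$\tfrac12I\preceq\mathrm{Cov}[T]\preceq\big(1+(r+1)^2e^{-r^2/4}\big)I\preceq5I .$$

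**The instance is $\lambda$-powerful.** We have $\partial_r\mathcal L\ge r/2$ and $\mathcal L+\lambda h=\lambda\log M-(\lambda-1)\mathcal L+\lambda\ell$. The radial derivative of the latter is at most $(\lambda\zeta^2-(\lambda-1)/2)r\le0$. Moving outward until $h=0$ gives the point required by Definition 1.

**Recovering $\iota$.** Since $F_\lambda\ge\mathrm{OPT}$, the loss of an $\epsilon$-solution is within $2\epsilon$ of $\mathrm{OPT}$.

As $\mathcal L$ increases along rays, the optimum lies on the boundary $p_\theta(S)=1/4$. There $e^{r^2/2}=3M$ and $\mathcal L=r^2/2+\log(4/3)$. So $\mathrm{OPT}=r_*^2/2+\log(4/3)$, where $r_*$ is the least norm of a feasible point. From $1\le M\le e^{\zeta^2r^2/2}$ we get $2\le r_*^2\le3$.

Because the graph is cubic, $\mathbb E\langle U,\theta\rangle^2=2r^2/k$ and $\mathbb E\langle U,\theta\rangle^4=2Q(\theta)/k$. No point of norm $r_*$ is strictly feasible, so
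$$\frac{e^{r_*^2/2}}3=\min_{\|\theta\|=r_*}M(\theta)=1+\frac{\zeta^2r_*^2}k+\frac{\zeta^4r_*^4}{12k\,\iota}+O(\zeta^6).$$
An $\epsilon$-solution gives $r_*^2$ to within $O(\zeta^6)$, and hence $1/\iota$ to within $O(k\zeta^2)=o(k^{-2})$. This determines $\iota$. ∎
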